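# Exact first-order information from inexact Moreau–Yosida evaluations without accumulation of errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for smooth minimization are applied to a nonsmooth convex function through its Moreau–Yosida regularization, which in general can only be evaluated approximately. We show that the approximate data can be corrected online so that they become exact. Let $F$ be convex with an $L$-Lipschitz gradient, and let its values and gradients be available with errors $\eta$ and $\delta$, where $0<\delta\le LR/10$. Our algorithm answers any sequence of queries in a ball of radius $R$ with the exact values and gradients of one convex function. This function has a $4L$-Lipschitz gradient and differs from $F$ on the ball by $O(\eta+\delta R)$. A query costs $O(\log^2(LR/\delta))$ evaluations. Neither bound depends on the dimension or on the number $T$ of queries, so the guarantees of deterministic methods transfer without accumulation of errors. If only the query points may be evaluated, then in high dimension an error $O(\eta)$, with $\eta$ small, forces a Lipschitz constant of order $L\sqrt T$, and this order is attained. A second algorithm uses exact subgradients, allows unbounded queries and preserves the solution set. The algorithms store all earlier answers and solve auxiliary problems exactly.

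**Keywords** Nonsmooth convex minimization · Moreau–Yosida regularization · Inexact oracle · Backward error · Global convergence

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex. A standard approach to the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

is to minimize the Moreau–Yosida regularization

$$F_\lambda(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0.\tag{1.2}$$

It has the same minimizers as $f$. It belongs to $\mathcal S_{1/\lambda}$, where $\mathcal S_L$ denotes the convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient. In principle, every method for smooth convex minimization is therefore available for (1.1).

The difficulty is that (1.2) is solved only to a tolerance $\varepsilon_k$. The resulting values and gradients need not come from any convex function, so the smooth theory has to be rebuilt for each method. Yuan, Wei and Li [14] and Yuan and Wei [13] did this for modified Polak–Ribière–Polyak conjugate gradient methods. The analysis in [13] assumes $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$, where $\alpha_kd_k$ is the step computed from the $k$th evaluation. A recent spectral conjugate gradient method [9] assumes $\varepsilon_k=o(\|d_k\|^2)$. Can the data be corrected instead, once for all methods? Can this be done at a fixed tolerance, however long the method runs?

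We study these questions for an arbitrary $F\in\mathcal S_L$, with gradient $g$. A *call* of the oracle at $y$ returns any pair $(\tilde F,\tilde g)$ such that

$$|\tilde F-F(y)|\le\eta,\qquad\|\tilde g-g(y)\|\le\delta.\tag{1.3}$$

A *filter* is a deterministic procedure that receives queries $x_1,x_2,\dots$ in $B_R=\{x:\|x\|\le R\}$. It makes some calls and gives an answer $(V_k,G_k)$ before it sees $x_{k+1}$. It has *constant $K$ and error $E$* if, for all $F\in\mathcal S_L$, all queries and all oracle replies, there is $\hat F\in\mathcal S_K$ with

$$\hat F(x_k)=V_k,\quad\nabla\hat F(x_k)=G_k\quad\text{for all }k,\tag{1.4}$$

and $|\hat F-F|\le E$ on $B_R$. The function $\hat F$ may depend on the whole run. A deterministic method that receives these answers, also at the trial points of its line search, performs an exact run on $\hat F$. A filter is *passive* if its only call for the query $x_k$ is at $x_k$.

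The closest earlier work is the universal transfer theorem of Kerger, Molinaro, Jiang and Basu [10], who introduced this online correction problem. With $\delta$ of order $\eta/R$, they obtain an error of order $T\eta$ after $T$ queries. In the smooth case they use randomized smoothing, which multiplies $L$ by a factor growing with $n$ and $T$. Related ideas are Greenbaum's backward error analysis of linear conjugate gradients [8] and the property-preserving filters of Ailon et al. [1], from whom we take the name.

For individual methods more is known. D'Aspremont [5] showed that gradient errors do not accumulate in one accelerated scheme on a bounded set. Devolder, Glineur and Nesterov [6] proved that fast methods must accumulate errors under a different oracle. Their oracle includes subgradients of nonsmooth functions, so their result does not conflict with ours.

The main results are as follows.

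- For $0<\delta\le LR/10$ there is a filter with constant $4L$ and error $2\eta+81\delta R$ for infinitely many queries. It makes $O(\log^2(LR/\delta))$ calls per query (Theorem 4.1). The order of the error is optimal in high dimension (Proposition 5.1).
- If the tolerances are small relative to the current gradient, the same filter preserves the minimizers in $B_R$. No summability is required (Theorem 4.2).
- Given exact subgradients of $f$, queries anywhere in $\mathbb R^n$ can be answered exactly for a function in $\mathcal S_{1/\lambda}$ between $F_{2\lambda}$ and $F_\lambda$. Each query takes finitely many calls, unless the inner iteration itself converges to a solution of (1.1) (Theorem 4.3).
- Passive filters cannot achieve the first result. For $n>2T$ and small $\eta$, an error $O(\eta)$ requires a constant of order $L\sqrt T$, and this order suffices (Theorems 5.1 and 5.2).

Section 2 collects the convex analysis that we need. Section 3 explains the idea and states the algorithms, and Sect. 4 proves their properties. Section 5 contains the lower bounds and the optimal passive filter. Section 6 concludes. The norm is Euclidean throughout.

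## 2 Results of convex analysis

For a closed proper convex function $\psi$ and $K>0$, put

$$e_K\psi(x)=\min_p\Big\{\psi(p)+\frac K2\|p-x\|^2\Big\}.$$

We use the following standard facts (see [2]).

(i) We have $e_K\psi\in\mathcal S_K$. The minimizer $p$ is characterized by $K(x-p)\in\partial\psi(p)$, and this vector is $\nabla e_K\psi(x)$. The map $x\mapsto p$ is firmly nonexpansive. The functions $\psi$ and $e_K\psi$ have the same infimum and minimizers. Moreover $e_{1/\lambda}F_\lambda=F_{2\lambda}$.

(ii) Every $F\in\mathcal S_L$ satisfies

$$\frac1{2L}\|g(z)-g(y)\|^2\le F(z)-F(y)-g(y)^T(z-y)\le\frac L2\|z-y\|^2.\tag{2.1}$$

(iii) If two $K$-strongly convex functions differ by an $s$-Lipschitz function, their minimizers are at distance at most $s/K$. This follows by adding their two quadratic growth inequalities.

An *$\varepsilon$-evaluation* of $F_\lambda$ at $y$ is a point $z$ with

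$$\tilde F:=f(z)+\frac1{2\lambda}\|z-y\|^2\le F_\lambda(y)+\varepsilon.\tag{2.2}$$

By [7], the pair $(\tilde F,(y-z)/\lambda)$ satisfies (1.3) with $\eta=\varepsilon$ and $\delta=\sqrt{2\varepsilon/\lambda}$.

Fix $K$. With a point $y$, a value $V$ and a slope $b$ we associate the affine function

$$c[y,V,b](p)=V+b^T(p-y)+\frac{\|b\|^2}{2K},$$

which we call a *cut*. For all $z$ and $G$,

$$c[y,V,b](z-G/K)+\frac{\|G\|^2}{2K}=V+b^T(z-y)+\frac{\|b-G\|^2}{2K}.\tag{2.3}$$

The function $h$ in the next lemma is the sup-convolution of Lasry and Lions [11].

**Lemma 2.1** *Let $F\in\mathcal S_L$ and $K\ge2L$. Put $\pi(z)=z-g(z)/K$, $t_y=c[y,F(y),g(y)]$ and $h=\sup_yt_y$. Then $\pi$ is a bijection of $\mathbb R^n$, $e_Kh=F$, and*

$$h(\pi(z))=t_z(\pi(z))=F(z)-\frac{\|g(z)\|^2}{2K}.\tag{2.4}$$

*If $c=c[y,V,b]$ with $V\le F(y)+2\eta$ and $\|b-g(y)\|\le r$, then*

$$(c-h)(\pi(z))\le2\eta+r\|z-y\|+\frac{r^2}K-\Big(\frac1{2L}-\frac1K\Big)\|g(y)-g(z)\|^2.\tag{2.5}$$

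*Proof* For each $p$, the map $z\mapsto p+g(z)/K$ is a contraction, so $\pi$ is a bijection. By (2.3) and (2.1), $t_y(\pi(z))+\|g(z)\|^2/(2K)\le F(z)$, with equality for $y=z$. This proves (2.4) and shows that $K(z-\pi(z))=g(z)\in\partial h(\pi(z))$. Hence $e_Kh=F$.

By (2.3) and (2.4), the left side of (2.5) equals

$$V+b^T(z-y)+\frac{\|b-g(z)\|^2}{2K}-F(z).$$

Now use (2.1) and $\|b-g(z)\|^2\le2r^2+2\|g(y)-g(z)\|^2$. □

For an answer $(V_k,G_k)$ at $x_k$ we write

$$c_k=c[x_k,V_k,G_k],\qquad p_k=x_k-\frac{G_k}K,\qquad v_k=c_k(p_k)=V_k-\frac{\|G_k\|^2}{2K}.\tag{2.6}$$

Thus the pair $(p_k,v_k)$ determines the answer. The answers are *consistent* if $c_j(p_i)\le v_i$ for all $i,j$. By (2.3) this is the interpolation condition of Taylor, Hendrickx and Glineur [12]:

$$V_i\ge V_j+G_j^T(x_i-x_j)+\frac1{2K}\|G_i-G_j\|^2.\tag{2.7}$$

**Lemma 2.2** *Let a finite or infinite sequence of answers be consistent. Let $\psi:\mathbb R^n\to\mathbb R$ be convex with $\psi(p_i)\le v_i$ for all $i$, and put $\hat\psi=\max\{\psi,\sup_jc_j\}$. Then $\hat F=e_K\hat\psi$ belongs to $\mathcal S_K$, satisfies (1.4), and $\hat F\ge e_K\psi$.*

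*Proof* The function $\hat\psi$ is closed and convex, $\hat\psi(p_i)=v_i$, and $c_i\le\hat\psi$. Hence $K(x_i-p_i)=G_i\in\partial\hat\psi(p_i)$. Apply fact (i). □

In the setting of Lemma 2.1, taking $p=\pi(z)$ in the definition of $e_K\hat\psi(z)$ gives

$$\hat F(z)\le F(z)+(\hat\psi-h)(\pi(z)).\tag{2.8}$$

## 3 Motivation and algorithms

In [10], successive linearizations are shifted further and further down so that they do not contradict the earlier answers. This is the source of the factor $T$. We instead keep every answered value above the true function. The unknown true tangent then passes below all earlier answers, and a search over the slopes allowed by the oracle finds a linearization that is at least as high. If smoothness is not required, this idea is enough.

**Proposition 3.1** *Let a call at $x$ return $(\tilde f,\tilde g)$ with $|\tilde f-f(x)|\le\eta$ and $\operatorname{dist}(\tilde g,\partial f(x))\le\delta$. With one call per query, any sequence of queries in $B_R$ can be answered by exact values and subgradients of one convex function $\hat f$ that satisfies $f\le\hat f\le f+2\eta+4\delta R$ on $B_R$.*

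*Proof* Call the oracle at $x_k$. Let $\ell_k$ maximize $\ell(x_k)$ over the affine functions $\ell$ with

$$\|\nabla\ell-\tilde g\|\le\delta,\qquad\ell(x_k)\le\tilde f+\eta,\qquad\ell(x_i)\le V_i\quad(i<k).$$

Answer with $V_k=\max_{j\le k}\ell_j(x_k)$ and the slope of a maximizing $\ell_j$. If $V_i\ge f(x_i)$ for $i<k$, then a true linearization of $f$ at $x_k$ is feasible, so $V_k\ge f(x_k)$. Hence the answers are exact for $\hat f=\max\{f,\sup_j\ell_j\}$. Finally, $\ell_j(z)\le f(z)+2\eta+2\delta\|z-x_j\|$. □

To obtain a smooth $\hat F$ we apply this idea to $h$ and maintain $v_k\ge h(p_k)$. Now the point $p_k$ at which the tangent is needed depends on the answer. It also reacts strongly to errors in the values, so it cannot be located by a direct iteration on them. We therefore fix the weight $w$ given to the new information, locate the point using gradients only, and determine $w$ by bisection.

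Let $K=4L$, let $x=x_k$ be the current query, and let $\eta,\delta$ be the tolerances used for it. Put

$$m=\max_{i<k}c_i,\qquad\Omega(a)=\max_{i<k}\|G_i-a\|.$$

For $w\in[0,1]$ and a finite convex function $\phi$, define

$$P(w,\phi)=\operatorname*{argmin}_p\Big\{(1-w)m(p)+w\phi(p)+\frac K2\|p-x\|^2\Big\}.$$

We write $P(w,a)$ when $\phi(p)=a^Tp$, and put $Y(w,a)=P(w,a)+a/K$.

**Probe at $w$.** Let $a_0$ be the approximate gradient at $x$. For $j=0,1,\dots$, call the oracle at $y_j=Y(w,a_j)$ and denote the returned gradient by $a_{j+1}$. Stop when $\|a_{j+1}-a_j\|\le3\delta$. Put $a=a_j$ and $y=y_j$, and let $\tilde F$ be the value returned at $y$. Call a cut $c=c[y,V,b]$ *admissible* if

$$V\le\tilde F+\eta,\qquad\|b-a\|\le14\delta,\qquad c(p_i)\le v_i\quad(i<k).\tag{3.1}$$

Let $\phi$ be the supremum of the admissible cuts. Return $a$, $y$, $\phi$ and $\Delta=(\phi-m)(P(w,\phi))$.

**Algorithm 3.1** Filter for an inexact oracle ($k$th query).

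Step 0. Call the oracle at $x$. If $k=1$, probe at $w=1$ and go to Step 4, omitting $m$ and $\Delta$ throughout.

Step 1. Probe at $w=0$. If $\Delta\le0$, go to Step 4. Otherwise probe at $w=1$. If $\Delta\ge0$, go to Step 4.

Step 2. Set $w_-=0$ and $w_+=1$, and mark the results of their probes by the same signs. While $(w_+-w_-)\max\{\Omega(a_-),\Omega(a_+)\}>\delta$, probe at the midpoint. It replaces $w_-$ if $\Delta>0$, and $w_+$ otherwise.

Step 3. Find $\tau\in[0,1]$ such that $w=(1-\tau)w_-+\tau w_+$ and $\phi=(1-\tau)\phi_-+\tau\phi_+$ satisfy $(\phi-m)(P(w,\phi))=0$. This step makes no calls.

Step 4. Set $p_k=P(w,\phi)$ and $v_k=\max\{m(p_k),\phi(p_k)\}$. Return the answer given by (2.6).

We call the one or two probes that define $\phi$ in Step 4 the *final probes*.

If exact values and subgradients of $f$ are available, the gap between $f$ and $F_\lambda$ can take the place of the freedom in the slope. In the next algorithm $K=1/\lambda$, and $\check f$ is the maximum of all linearizations of $f$ collected so far, starting with one at $x_1$.

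**Algorithm 3.2** Filter for a subgradient oracle ($k$th query).

Step 1. Let $\phi$ be the supremum of the affine functions $c\le\check f$ with $c(p_i)\le v_i$ for $i<k$. Let $p$ minimize $\phi+\|\cdot-x_k\|^2/(2\lambda)$, and put $v=\phi(p)$.

Step 2. Let $z$ minimize $\check f+\|\cdot-p\|^2/(2\lambda)$. Compute $f(z)$ and a subgradient at $z$, and add the linearization to $\check f$.

Step 3. If $f(z)+\|z-p\|^2/(2\lambda)<v$, set $(p_k,v_k,z_k)=(p,v,z)$ and return the answer given by (2.6). Otherwise go to Step 1.

**Remark** Algorithm 3.2 modifies the cutting-plane computation of a proximal point [4] by adding one constraint for each earlier answer. Its subproblems are quadratic programs. Algorithm 3.1 needs finite-dimensional convex programs and one scalar equation. We assume that these problems are solved exactly, and we count only oracle calls.

## 4 Properties and global convergence

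**Assumption A** (i) $F\in\mathcal S_L$, and the calls for the $k$th query satisfy (1.3) with known tolerances $\eta_k\ge0$ and $\delta_k>0$.

(ii) All queries lie in $B_R$, and $\delta_k\le LR/10$ for all $k$.

Algorithm 3.1 does not use the number $R$. We put $E_k=2\eta_k+81\delta_kR$, and we drop the index from $\eta_k,\delta_k$ while discussing one query.

For every probe, $\phi$ is finite and convex, $\phi-a^T(\cdot)$ is $14\delta$-Lipschitz, and the stopping rule gives

$$\|g(y)-a\|\le4\delta.\tag{4.1}$$

We need two stability estimates. First, if $\phi-a^T(\cdot)$ is $s$-Lipschitz, then

$$\|P(w,\phi)-P(w',a)\|\le\frac{s+|w-w'|\,\Omega(a)}K.\tag{4.2}$$

Indeed, the two objectives differ by $w(\phi-a^T(\cdot))+(w'-w)(m-a^T(\cdot))$, and fact (iii) applies. Second,

$$\|Y(w,a)-Y(w,a')\|\le\|a-a'\|/K.\tag{4.3}$$

To see this, put $u=(a-a')/K$ and $d=P(w,a)-P(w,a')$. The point $P(w,a)$ is the proximal point of $(1-w)m$ at $x-wa/K$. Firm nonexpansiveness gives $\|d\|^2\le-w\,d^Tu$. Hence $d^Tu\le0$ and $\|d+u\|^2\le\|u\|^2+(2-w)d^Tu\le\|u\|^2$.

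**Lemma 4.1** *Under Assumption A, Algorithm 3.1 is well defined and calls the oracle only in $B_{3R}$. The $k$th query takes at most $N^2$ calls, where $N=\lceil\log_2(9LR/\delta_k)\rceil$.*

*Proof* We argue by induction on the calls. Suppose that all calls so far were in $B_{3R}$. Then every returned gradient is within $3.1LR$ of $g(0)$. By the optimality condition in Step 4, each $G_i$ is a convex combination of earlier $G_j$ and of vectors within $14\delta_i$ of returned gradients. So $\|G_i-g(0)\|\le4.5LR$, and $\Omega(a_j)\le8LR$.

The optimality condition for $P(w,a_j)$ gives $y_j-x=(1-w)(a_j-b)/K$ with $b\in\operatorname{conv}\{G_i:i<k\}$. For $k=1$ it gives $y_j=x$. Thus $\|y_j-x\|\le2R$, and the next call is also in $B_{3R}$.

Within a probe put $d_j=\|a_{j+1}-a_j\|$. Then $d_0\le2LR+2\delta\le3LR$, and (4.3) gives $d_j\le d_{j-1}/4+2\delta$. Hence

$$d_j\le4^{-j}\cdot3LR+8\delta/3,$$

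and the probe stops after at most $\lceil N/2\rceil+1$ calls. Step 2 makes at most $N$ probes. Since $N\ge7$, the total number of calls is at most $1+(N+2)(N+3)/2\le N^2$.

In Step 3 the point $P(w,\phi)$ depends continuously on $\tau$ by fact (iii), because $m,\phi_-,\phi_+$ are Lipschitz. The quantity $(\phi-m)(P(w,\phi))$ is positive at $\tau=0$ and nonpositive at $\tau=1$. So it has a zero. □

The next lemma is the reason why errors do not accumulate.

**Lemma 4.2** *Under Assumption A, the answers of Algorithm 3.1 are consistent, and $h(p_k)\le v_k$ for all $k$. At the $k$th query, $c_k\le\max\{m,\phi\}$. Moreover, $\zeta=\pi^{-1}(p_k)$ satisfies*

$$\|g(\zeta)-a\|\le14\delta\quad\text{for each final probe.}\tag{4.4}$$

*Proof* Assume the claims for the first $k-1$ answers. On entering Step 4 we have in every case

$$(1-w)m(p_k)+w\phi(p_k)=\max\{m(p_k),\phi(p_k)\}=v_k.$$

Since $G_k$ is a subgradient of $(1-w)m+w\phi$ at $p_k$, it follows that $c_k\le\max\{m,\phi\}$. For $i<k$, both $m(p_i)$ and $\phi(p_i)$ are at most $v_i$, so $c_k(p_i)\le v_i$. Also $c_i(p_k)\le m(p_k)\le v_k$. This proves consistency.

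We next show that each final probe, with weight $w'$, satisfies

$$\|p_k-P(w',a)\|\le26\delta/K.\tag{4.5}$$

If there is one final probe, this is immediate from (4.2). If there are two, then (4.1)–(4.3) and the stopping rule of Step 2 give

$$\|a_+-a_-\|\le8\delta+L\|y_+-y_-\|\le8\delta+\tfrac14\big(\delta+\|a_+-a_-\|\big).$$

Hence $\|a_+-a_-\|\le11\delta$, and $\phi-a_\pm^T(\cdot)$ is $25\delta$-Lipschitz. Now (4.2) gives (4.5).

Since $\zeta=p_k+g(\zeta)/K$ and $y=P(w',a)+a/K$, (4.1) and (4.5) yield

$$\|g(\zeta)-a\|\le4\delta+L\|\zeta-y\|\le4\delta+\tfrac14\big(26\delta+\|g(\zeta)-a\|\big).$$

This is (4.4).

The true cut $t_\zeta$ equals $c[y,V,g(\zeta)]$ with

$$V=F(\zeta)+g(\zeta)^T(y-\zeta)\le F(y)\le\tilde F+\eta.$$

It also satisfies $t_\zeta(p_i)\le h(p_i)\le v_i$ for $i<k$. By (4.4) it is therefore admissible for each final probe. Consequently $v_k\ge\phi(p_k)\ge t_\zeta(p_k)=h(p_k)$. □

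**Theorem 4.1** *Let Assumption A hold for a finite or infinite sequence of queries, chosen adaptively in any way. Algorithm 3.1 answers the $k$th query with at most $\lceil\log_2(9LR/\delta_k)\rceil^2$ calls. There is $\hat F\in\mathcal S_{4L}$ that satisfies (1.4) and*

$$\hat F\ge F\ \text{ on }\mathbb R^n,\qquad\hat F\le F+\sup_kE_k\ \text{ on }B_R.$$

*Proof* The count is Lemma 4.1. By Lemma 4.2, Lemma 2.2 applies with $\psi=h$. It gives $\hat F\in\mathcal S_{4L}$ with (1.4) and $\hat F\ge e_Kh=F$.

Let $c$ be admissible for a final probe of the $k$th query, and let $z\in B_R$. By (3.1) and (4.1), we may use (2.5) with $r=18\delta_k$. Since $\|z-y\|\le4R$ and $81\delta_k^2/L\le9\delta_kR$,

$$(c-h)(\pi(z))\le E_k-\frac1{4L}\|g(y)-g(z)\|^2.\tag{4.6}$$

Induction using $c_k\le\max\{m,\phi\}$ gives $(c_k-h)(\pi(z))\le\max_{i\le k}E_i$. The upper bound now follows from (2.8). □

**Corollary 4.1** *Fix $\eta\ge0$ and $0<\delta\le LR/10$, and let $X\subset B_R$. Suppose that a deterministic method, run exactly on any member of $\mathcal S_{4L}$, queries only points of $B_R$ and after $T$ queries returns $\bar x\in X$ whose optimality gap on $X$ is at most $\mathrm{err}(T)$. When it is run on the answers of Algorithm 3.1, its output satisfies*

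$$F(\bar x)-\inf_XF\le\mathrm{err}(T)+2\eta+81\delta R.$$

*Proof* Every initial part of the run is an exact run on a member of $\mathcal S_{4L}$, so all queries lie in $B_R$. Then $F(\bar x)\le\hat F(\bar x)\le\inf_X\hat F+\mathrm{err}(T)$, and Theorem 4.1 applies. □

**Corollary 4.2** *(a) If $\sqrt{2\lambda\varepsilon}\le R/10$, then $\varepsilon$-evaluations with one fixed $\varepsilon>0$ give a filter for $F_\lambda$ with constant $4/\lambda$ and error $82R\sqrt{2\varepsilon/\lambda}$. It uses at most $\lceil\log_2(9R/\sqrt{2\lambda\varepsilon})\rceil^2$ evaluations per query.*

*(b) Let $f$ be $M$-Lipschitz, $0<E\le MR$ and $\kappa=MR/E$. Any sequence of queries in $B_R$ can be answered exactly for a function $\hat F\in\mathcal S_{4M^2/E}$ with $|\hat F-f|\le E$ on $B_R$. Each query takes $O(\kappa^2\log^2(2\kappa))$ values and subgradients of $f$.*

*Proof* For (a), use $\eta=\varepsilon$ and $\delta=\sqrt{2\varepsilon/\lambda}$, and note that $2\varepsilon=\lambda\delta^2\le\delta R/10$.

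For (b), take $\lambda=E/M^2$, $\delta=E/(82R)$ and $\varepsilon=\lambda\delta^2/2$. Then $f-E/2\le F_\lambda\le f$, and (a) applies. The minimizer in (1.2) lies within $\lambda M$ of $x$. On that ball the objective is $2M$-Lipschitz and $1/\lambda$-strongly convex. The projected subgradient method therefore has error at most $8\lambda M^2/(j+1)$ after $j$ steps [3, Theorem 3.9]. So one $\varepsilon$-evaluation costs $O(\kappa^2)$ calls. □

A fixed tolerance cannot preserve the minimizers. A relative tolerance does, and it need not depend on the number of earlier queries.

**Theorem 4.2** *Let Assumption A hold, let $0<\sigma\le1/64$, and suppose that $E_k\le\sigma\|g(x_k)\|^2/L$ for all $k$. Then the function of Theorem 4.1 satisfies*

$$F\le\hat F\le F+\frac{8\sigma}L\|g\|^2\quad\text{on }B_R.$$

*If $B_R$ contains a minimizer of $F$, then $\min\hat F=\min F$, every minimizer of $\hat F$ minimizes $F$, and the two functions have the same minimizers in $B_R$.*

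*Proof* By (2.8) it suffices to prove by induction that

$$(c_k-h)(\pi(z))\le8\sigma\|g(z)\|^2/L\quad\text{for }z\in B_R.$$

Put $x=x_k$ and $\gamma=\|g(x)\|$. The induction hypothesis, (4.6) and $c_k\le\max\{m,\phi\}$ give this bound at $z=x$. By (2.3), this implies $V_k\le F(x)+8\sigma\gamma^2/L$. On the other hand, $v_k\ge h(p_k)\ge t_x(p_k)$ means

$$V_k\ge F(x)+\|G_k-g(x)\|^2/(8L).$$

Hence $\|G_k-g(x)\|\le8\sqrt\sigma\,\gamma\le\gamma$.

For $\zeta=\pi^{-1}(p_k)$ we have $\zeta-x=(g(\zeta)-G_k)/K$. So $\|g(\zeta)-g(x)\|\le\|g(\zeta)-G_k\|/4$, which gives $\|g(\zeta)-g(x)\|\le\gamma/3$. Also $\delta^2\le\delta LR/10\le\sigma\gamma^2/810$. By (4.1) and (4.4), each final probe satisfies

$$\|g(y)-g(x)\|\le18\delta+\gamma/3\le\gamma/2.$$

Therefore, for every $z$,

$$E_k\le\frac{4\sigma}L\|g(y)\|^2\le\frac{8\sigma}L\big(\|g(z)\|^2+\|g(y)-g(z)\|^2\big).$$

Since $8\sigma\le1/4$, substitution in (4.6) completes the induction. The last assertions follow because $\hat F\ge F$ everywhere. □

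When $R$ is known and $g(x_k)\ne0$, the hypothesis can be enforced by halving the tolerances at $x_k$, since $\|g(x_k)\|\ge\|\tilde g\|-\delta_k$.

We turn to Algorithm 3.2, which needs no bound on the queries and no tolerance. Let $p(x)$ denote the minimizer in (1.2).

**Theorem 4.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let Algorithm 3.2 receive arbitrary queries in $\mathbb R^n$.*

*(a) Either the query $x_k$ is answered after finitely many calls, or $p(x_k)$ solves (1.1) and the points $z$ of Step 2 converge to it.*

*(b) There is $\hat F\in\mathcal S_{1/\lambda}$ that satisfies (1.4) for all answered queries, with $F_{2\lambda}\le\hat F\le F_\lambda$ on $\mathbb R^n$. It has the same infimum and the same minimizers as $f$, and $f(z_k)<\hat F(x_k)$.*

*Proof* (b) By induction, every earlier $c_i$ is among the functions in Step 1, so $c_i(p_k)\le v_k$. Also $c_k\le\phi\le\check f\le f$, and $\phi(p_i)\le v_i$ for $i<k$. Thus the answers are consistent. The test in Step 3 gives $F_\lambda(p_k)<v_k$ and $f(z_k)<v_k\le V_k$. Apply Lemma 2.2 with $\psi=F_\lambda$. Since $F_\lambda\le\hat\psi\le f$, fact (i) gives the remaining claims.

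(a) Suppose that the loop is infinite. Mark its quantities by a superscript $j$, with $\check f^j$ the model before the $j$th call. The functions $\phi^j$ increase and stay below $f$. Put $\Theta^j=v^j+\|p^j-x_k\|^2/(2\lambda)$. For $l>j$, strong convexity gives

$$F_\lambda(x_k)\ge\Theta^l\ge\Theta^j+\|p^l-p^j\|^2/(2\lambda).$$

Hence $(p^j,v^j)$ converges to some $(\bar p,\bar v)$.

The points $z^j$ are bounded, because $\check f^1(z^j)+\|z^j-p^j\|^2/(2\lambda)\le f(p^j)$. Put $\epsilon^j=f(z^j)-\check f^j(z^j)\ge0$. If $M$ is a Lipschitz constant of $f$ on an open ball containing all $z^j$, then $\epsilon^l\le2M\|z^l-z^j\|$ for $j<l$. A bounded sequence has no uniformly separated subsequence, so $\epsilon^j\to0$.

Put $s^j=(p^j-z^j)/\lambda$ and $\ell^j=\check f^j(z^j)+(s^j)^T(\cdot-z^j)$. Then $\ell^j\le\check f^j\le f$. Taking envelopes gives $\ell^j-\frac\lambda2\|s^j\|^2\le F_\lambda$. Let

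$$\beta=\min_{i<k}\{v_i-F_\lambda(p_i)\}>0,\qquad\beta^j=\min\{\beta,\tfrac\lambda2\|s^j\|^2\},$$

with $\beta=\infty$ if $k=1$. The affine function $\ell^j-\frac\lambda2\|s^j\|^2+\beta^j$ is among those in Step 1. Evaluating it at $p^j$ and using the failure of the test in Step 3, we obtain

$$\check f^j(z^j)+\tfrac\lambda2\|s^j\|^2+\beta^j\le v^j\le f(z^j)+\tfrac\lambda2\|s^j\|^2.$$

Thus $\beta^j\le\epsilon^j\to0$. It follows that $s^j\to0$, $z^j\to\bar p$ and $\bar v=f(\bar p)$.

Passing to the limit in $\ell^j\le f$ shows that $\bar p$ minimizes $f$. Passing to the limit in $v^j+\lambda^{-1}(x_k-p^j)^T(\cdot-p^j)\le f$ shows that $\bar p=p(x_k)$. □

Run any deterministic first-order method on the answers of Algorithm 3.2. Either an inner loop converges to a solution of (1.1), or the run is an exact run on $\hat F$. In the second case, every convergence theorem for $\mathcal S_{1/\lambda}$ applies with the true solution set. If the gradients at the iterates tend to zero, every accumulation point of the iterates solves (1.1). Every bound on $\hat F(x_k)-\inf\hat F$ is also a bound on $f(z_k)-\inf f$. In particular, methods such as those of [9,13,14] then need to be analysed only for exact data.

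## 5 Worst-case results

### 5.1 The size of the error

**Proposition 5.1** *A filter that makes fewer than $n$ calls for the query $x_1=0$ has error $E\ge\eta+\delta R/2$. For $\varepsilon$-evaluations of $F_\lambda$, it has $E\ge\frac R2\sqrt{2\varepsilon/\lambda}$.*

*Proof* Reply $(0,0)$ to every call. Choose a unit vector $u$ orthogonal to the called points, with $G_1^Tu\ge0$. Convexity gives $V_1\le\hat F(Ru)$. The replies are valid both for $F\equiv\eta$ and for $F(x)=-\eta-\delta u^Tx$. Hence $\eta-E\le V_1\le-\eta-\delta R+E$.

For the second claim, take $f(x)=-\delta u^Tx$ with $\delta=\sqrt{2\varepsilon/\lambda}$, and $z=y$ in (2.2). Then $F_\lambda=f-\varepsilon$, and $-\varepsilon-E\le V_1\le-\varepsilon-\delta R+E$. □

### 5.2 Passive filters

The procedure of Proposition 3.1 calls the oracle only at the query points. We now determine what this restriction costs when smoothness must be preserved.

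**Theorem 5.1** *Let $\delta\le LR/10$. For $T$ queries there is a passive filter with constant $(1+\sqrt{2T})L$ and error $4\eta+10\delta R$, in every dimension.*

*Proof* Put $\theta=1+\sqrt{2T}$, $K=\theta L$ and $E_0=2\eta+5\delta R$. Given the reply at $x=x_k$, let $\phi$ be the supremum of the cuts $c=c[x,V,b]$ with

$$V\le\tilde F+\eta,\qquad\|b-\tilde g\|\le\delta,\qquad c(p_i)\le v_i\quad(i<k).$$

Let $p_k$ minimize $\max\{m,\phi\}+\frac K2\|\cdot-x\|^2$, and put $v_k=\max\{m,\phi\}(p_k)$. As in Lemma 4.2, $c_k\le\max\{m,\phi\}$ and the answers are consistent. By (2.3), (2.5) with $r=2\delta$, and induction, all $z$ satisfy

$$V_k+G_k^T(z-x)-F(z)\le(c_k-h)(\pi(z))\le2\eta+2\delta(\|z\|+R)+2\delta^2/L.\tag{5.1}$$

Let $s_k=\max\{0,\max_{i\le k}(h(p_i)-v_i)\}$, with $s_0=0$, and let $d=G_k-g(x)$. The cut $t_x-s_{k-1}$ is among those defining $\phi$. By (2.3),

$$V_k\ge F(x)+\frac{\|d\|^2}{2K}-s_{k-1}.\tag{5.2}$$

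Take $z=x+d/L$ in (5.1) and use (2.1) and (5.2). This gives

$$\frac{\|d\|^2}{2L}\le s_{k-1}+2\eta+4\delta R+\frac{2\delta\|d\|+2\delta^2}L.$$

Since $2\delta\|d\|\le\|d\|^2/4+4\delta^2$, we get $\|d\|^2\le4L(s_{k-1}+E_0)$.

For $\zeta=\pi^{-1}(p_k)$, (2.4), (2.1) and (5.2) give

$$\begin{aligned}h(p_k)-v_k&=F(\zeta)-V_k-G_k^T(\zeta-x)-\tfrac K2\|\zeta-x\|^2\\&\le s_{k-1}-\frac{\|d\|^2}{2K}-d^T(\zeta-x)-\frac{K-L}2\|\zeta-x\|^2\\&\le s_{k-1}+\frac{\|d\|^2}{2L\theta(\theta-1)}.\end{aligned}$$

As $\theta(\theta-1)\ge2T$, we have $s_k+E_0\le(1+1/T)(s_{k-1}+E_0)$. Hence $s_T\le2E_0$. Apply Lemma 2.2 with $\psi=h-s_T$. By (2.8) and (5.1), $F-2E_0\le\hat F\le F+E_0$ on $B_R$. □

**Theorem 5.2** *Let $\eta>0$, $\theta\ge1$, $n\ge2T+1$ and $R\ge(400T\theta)^3\sqrt{\eta/L}$. Even if $\delta=0$, every passive filter for $T$ queries with constant $\theta L$ has error*

$$E\ge\frac\eta{92\theta}\Big\lfloor\frac{T-1}{48\theta}\Big\rfloor.$$

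*In particular, in this range the error grows linearly in $T$ when $\theta$ is fixed, and $E=O(\eta)$ requires $\theta=\Omega(\sqrt T)$.*

The proof first makes the filter commit to a tangent that is too high. It then changes the true gradient slowly, along points at which the filter cannot leave that tangent. When the filter finally has to adopt the true gradient, smoothness forces its value down.

*Proof* By scaling, assume $L=\eta=1$. We may assume $E\le T$. Put

$$q=\lceil45\theta\rceil,\qquad\tau=\frac1{4q^2},\qquad\Lambda=\sqrt{8T/\tau},\qquad S=2T^{3/2}\Lambda.$$

The hypothesis on $R$ implies $R\ge8TS/\tau$.

*The queries.* Each index $k$ receives a number $\gamma_k\in[0,1]$, a true value $F_k\in\{0,-1\}$ and an integer rank $\rho_k\in[1,T]$. The first index has $(\gamma_1,F_1,\rho_1)=(0,0,1)$ and is the first *base*. A round starts when the latest index $O$ is a base, and it proceeds as follows.

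1. Create $A=O+1$ with $\gamma_A=\gamma_O$ and $\rho_A=\rho_O+1$, and observe the answer. If $V_A\le V_O-1/q$, set $F_A=0$. Then $A$ is the new base and the round ends.
2. Otherwise set $F_A=-1$. Create $q$ *walk indices* $A+1,\dots,W=A+q$, with true value $0$ and rank $\rho_A$. Along them, $\gamma$ moves in $q$ equal steps from $\gamma_O$ to $1-\gamma_O$.
3. Create $C=W+1$ with $\gamma_C=\gamma_W$, $F_C=0$ and $\rho_C=\rho_A+1$. It is the new base.

Every base has true value $0$ and $\gamma\in\{0,1\}$. When $k$ is created, put $D_{kk}=0$ and, for $i<k$,

$$D_{ik}=\tfrac12(\gamma_i-\gamma_k)^2+\tau-F_i,\qquad D_{ki}=2\rho_k.$$

The only exception is $D_{kA}=\tau$ when $k$ is a walk index in the round of $A$. With orthonormal vectors $u_0,u_1,u_1',\dots,u_T,u_T'$, define

$$x_k=\Lambda\Big(u_k-\sum_{i<k}D_{ki}u_i'\Big),\qquad g_k=\gamma_ku_0+\frac1\Lambda\Big(u_k'-\sum_{i<k}D_{ik}u_i\Big).$$

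The $k$th query is $x_k$, and the oracle replies $(0,g_k)$. Neither depends on $F_k$, so $F_A$ may be chosen after the answer. We have $g_j^Tx_i=-D_{ij}$ for all $i,j$, as well as $\|x_k\|\le S$ and $\|g_k-\gamma_ku_0\|\le2\sqrt T/\Lambda$.

*Validity of the replies.* For $i\ne j$,

$$F_i-F_j+D_{ij}\ge\tfrac12(\gamma_i-\gamma_j)^2+\tau\ge\tfrac12\|g_i-g_j\|^2.$$

The first inequality holds for $i<j$ because $F_j\le0$. For $i>j$ its left side is at least $1$, also in the exceptional case.

Thus the triples $(x_j,F_j,g_j)$, $j\le k$, satisfy (2.7) with $K=1$. Apply Lemma 2.2 to them, with $\psi$ equal to the first cut. It gives an interpolant $F^{(k)}\in\mathcal S_1$ all of whose gradients lie in $\operatorname{conv}\{g_1,\dots,g_k\}$. The first $k$ replies are valid for $F^{(k)}$.

*Restrictions on the answers.* The filter's guarantee for $F^{(k)}$ gives $|V_k-F_k|\le E$ and

$$V_k+G_k^T(z-x_k)\le F^{(k)}(z)+E\quad\text{for }z\in B_R.$$

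Take $z=x_k+Ru/2$ with $\|u\|=1$. Then $G_k^Tu\le\max_{j\le k}g_j^Tu+4E/R$ for every such $u$. Hence $G_k$ is within $4T/R\le\tau/(2S)$ of a convex combination $\sum_{j\le k}\omega_{kj}g_j$. The answers satisfy (2.7) with $K=\theta$, so for all $i,k$,

$$V_i-V_k+\tau\ge\sum_{j\le k}\omega_{kj}(D_{kj}-D_{ij})+\frac1{2\theta}\|G_i-G_k\|^2.\tag{5.3}$$

*Each round lowers the answer at the base by at least $1/q$.* Suppose not. Then the round contains a walk, and $V_A,V_C>V_O-1/q$.

Let $k$ be a walk index. Take $i=O$ if $k=A+1$, and $i=k-1$ otherwise. Then $D_{kj}\ge D_{ij}$ for all $j<k$, and $D_{ik}=1/(2q^2)+\tau$. So (5.3) gives $V_k\le V_i+1/q^2$. Summing along the walk,

$$V_W\le V_O+1/q.$$

Now use (5.3) for $(i,k)=(O,A)$, $(W,A)$ and $(W,C)$. In each case $D_{ik}=\tau$. For $j<k$, the difference $D_{kj}-D_{ij}$ is at least $2$, equal to $0$, and at least $2$, respectively. Since $2\tau\le1/(2q)$, each of the numbers

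$$2(1-\omega_{AA}),\qquad\frac{\|G_W-G_A\|^2}{2\theta},\qquad2(1-\omega_{CC})+\frac{\|G_W-G_C\|^2}{2\theta}$$

is at most $5/(2q)$. For $k=A,C$, it follows that $|u_0^TG_k-\gamma_k|\le1-\omega_{kk}+\tau\le2/q$. Therefore

$$1=|\gamma_A-\gamma_C|\le\frac4q+\|G_A-G_C\|\le\frac4q+2\sqrt{\frac{5\theta}q}\le\frac4{45}+\frac23,$$

which is a contradiction.

A round uses at most $q+2\le48\theta$ queries, and $q\le46\theta$. Every base satisfies $|V_O|\le E$. Hence $2E\ge\lfloor(T-1)/(48\theta)\rfloor/(46\theta)$. □

## 6 Conclusion

For queries in a ball, evaluations of a smooth convex function at a fixed tolerance can be turned into exact data of a nearby smooth convex function. The error does not depend on the dimension or on the length of the run. With relative tolerances the minimizers in the ball are preserved, and with exact subgradients the whole solution set is preserved. Once these filters are used, a deterministic method applied to the Moreau–Yosida regularization needs no error analysis of its own. Calls away from the query points are essential, since a passive filter must in the worst case either accumulate errors or lose a factor of order $\sqrt T$ in smoothness.

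These results concern oracle calls, and no numerical experiments are reported. The filters keep all earlier answers, so the low storage of conjugate gradient methods is lost. We have not bounded the length of the inner loop of Algorithm 3.2. We also do not know whether a bounded number of well-placed calls per query suffices in Theorem 4.1.
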